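# On the convergence of time averages in stochastic MPC without an invariant terminal mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for the average cost of stochastic Model Predictive Control (MPC) commonly require an input-to-state stable (ISS) closed loop that is linear on a robustly invariant set. We ask how much survives when the linear region is not invariant. We consider Lipschitz ISS systems on a compact state space that are linear near the origin. The disturbances are additive and i.i.d., with a density that is locally bounded away from zero inside a convex support. Let $d$ be the number of non-zero eigenvalues of the linear mode that are uncontrollable from the disturbance. If $d\le1$, there are at most three ergodic invariant measures, and time averages of continuous functions converge almost surely from every initial state. Both numbers are sharp for striped stochastic MPC of linear plants with polytopic constraints and uniform disturbances, for every horizon $N\ge2$. In an example with $d=2$, the average cost obeys an arcsine law and almost surely oscillates between two values whose ratio can be arbitrarily large. In an example with $d=3$, even the expected average cost has no limit. Both failures occur on open sets of initial states.

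## I. Introduction

The performance of stochastic MPC is usually measured by the long-run average of a quadratic stage cost. Lyapunov inequalities bound this average in expectation [1], [2], but they do not show that it has a limit. Existence of the limit matters, because it justifies assessing a controller from one long simulation.

Limits have been obtained by showing that the state is captured by a terminal mode. Almost sure convergence of a particular controller was proved in [3]. Muñoz-Carpintero and Cannon [4] treated ISS systems that are linear on a robustly invariant set, with linear dynamics controllable from the disturbance. They proved convergence in total variation and a law of large numbers, and applied these to the striped controller of [2]. In [5] they removed controllability from the analysis of convergence to invariant sets. The average cost result of [5] still needs an invariant set with linear dynamics, and for the striped controller this is ensured by an explicit hypothesis [5, Assumption 5].

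That hypothesis excludes problems in which the disturbance keeps activating the constraints. Other approaches give ergodicity under contraction on average [6], or practical stability without terminal ingredients [7]. For smooth random maps, time averages are known to converge when the noise spreads the state in all directions [8]. To our knowledge it was not known whether the average cost of an ISS stochastic MPC law can fail to converge.

In this paper we drop invariance of the linear region and find exactly how much controllability can be dropped with it. Let $d$ count the non-zero uncontrollable eigenvalues of the linear mode. Under the assumptions of Section III:

- For $d=0$ the conclusions (total variation convergence and the law of large numbers) persist, with a stationary law that need not be that of the linear mode. This follows from a classical argument [9].
- For $d=1$ there are at most three ergodic measures, and time averages of continuous functions converge (Theorem 4). Stochastic MPC can have exactly three (Corollary 1).
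- For $d=2$ the average cost of stochastic MPC can diverge almost surely (Theorem 5).
- For $d=3$ its expectation can diverge (Theorem 6).

The examples adapt known mechanisms. Zero Lyapunov exponents produce arcsine laws and divergent averages for random interval maps [10]–[12]. Cyclic competition produces heteroclinic cycles with divergent averages [13], [14]. Stochastic versions are studied in persistence theory [15], from which we also borrow the use of negative moments. Encoding dynamics in a parametric program is familiar too [16], [17]. The new results are the theorem for $d=1$ and the occurrence of these mechanisms in recursively feasible ISS controllers with a Riccati gain, which shows that theorem to be sharp.

## II. Mathematical preliminaries

We write $t_+=\max\{t,0\}$, $\mathrm{sat}(\cdot)$ for projection onto $[-1,1]$, and $\mathbb B_\delta$ for the open ball of radius $\delta$ about the origin. Logarithms are to base 2. The constant $C$ may change from line to line.

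A Markov chain has transition function $P$ and empirical measures $\mu_n=\frac1n\sum_{k<n}\delta_{x_k}$, and $\mu(h)$ denotes $\int h\,d\mu$. The *overlap* of two probability measures is
$$\mathrm{ov}(\mu,\mu')=1-\sup_{\mathcal A}|\mu(\mathcal A)-\mu'(\mathcal A)|.$$
It is jointly concave, and it vanishes exactly when the measures are mutually singular. We use the following standard results; see [18, Ch. 4], [19] and [20].

**Theorem 1.** *Let $x_{k+1}=f(x_k,w_k)$ on a compact metric space, with $f$ continuous and $w_k$ i.i.d.*

*(i) Almost surely, every weak limit point of $\mu_n$ is invariant. Every invariant probability measure is a mixture of ergodic ones, and distinct ergodic measures are mutually singular.*

*(ii) If $\pi$ is ergodic, then $\mu_n\to\pi$ weakly, almost surely, for $\pi$-almost every $x_0$.*

*(iii) If the event $G$ is invariant under the time shift, then $\phi(x)=\mathbb P_x(G)$ satisfies $P\phi=\phi$, and $\phi(x_k)\to\mathbf 1_G$ almost surely.*

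**Theorem 2.** *Let a Markov chain satisfy $PV\le\gamma V+C$ with $V\ge1$ and $\gamma<1$. Suppose that on each sublevel set of $V$ the measures $P^m(x,\cdot)$, for some $m$, dominate a common non-zero measure. Then there is a unique invariant probability measure $\pi$, and for some $\gamma_1<1$ and all bounded measurable $h$,*
$$|P^kh(x)-\pi(h)|\le C\gamma_1^kV(x)\sup|h|.$$

**Theorem 3.** *Let $S_n$ be a martingale with $S_0=0$.*

*(i) If its increments are bounded in $L^2$, then $S_n/n\to0$ almost surely.*

*(ii) If its increments are uniformly bounded, then $\mathbb P\{S_n\to+\infty\}=0$.*

*(iii) If they are uniformly bounded and have constant positive conditional variance, then $S_n/\sqrt n$ has a non-degenerate normal limit. Moreover $\frac1n\#\{k<n:S_k>0\}$ converges in distribution to an arcsine variable $\Theta$, defined by $\mathbb P\{\Theta\le t\}=\frac2\pi\arcsin\sqrt t$ on $[0,1]$.*

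## III. Problem setting

We study the system
$$x_{k+1}=g(x_k)+Dw_k,\qquad x_k\in\mathbf X\subset\mathbb R^{n_x}.\tag{1}$$

**Assumption 1.** The $w_k$ are i.i.d. with values in a compact convex set $\mathbf W$, and $0\in\mathrm{int}\,\mathbf W$. They have a density that is bounded away from zero on each compact subset of $\mathrm{int}\,\mathbf W$. ◀

**Assumption 2.** The set $\mathbf X$ is compact and robustly invariant, $0\in\mathrm{int}\,\mathbf X$, and $g$ is Lipschitz. The system is ISS: for a $\mathcal{KL}$-function $\beta_1$ and a $\mathcal K$-function $\beta_2$,
$$\|x_k\|\le\beta_1(\|x_0\|,k)+\beta_2\big(\max_{j<k}\|w_j\|\big).\qquad◀$$

**Assumption 3.** On some neighbourhood of the origin, $g(x)=\Phi x$ with $\Phi$ Schur stable. ◀

This neighbourhood need not be invariant. A stabilizing MPC law defined by a strictly convex quadratic program is linear near the origin whenever its constraints are inactive there.

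**Definition 1.** Let $G=[\Phi^{n_x-1}D\ \cdots\ \Phi D\ \ D]$, and set
$$\mathcal N=\{x:\Phi^{n_x}x\in\mathrm{im}\,G\},\qquad d=n_x-\dim\mathcal N.$$
Equivalently, $d$ is the number of non-zero uncontrollable eigenvalues of $(\Phi,D)$, counted with algebraic multiplicity.

The number $d$ describes only the linear mode. Away from the origin, $g$ may transmit the disturbance to any coordinate.

## IV. Main results

Assumptions 1–3 are in force throughout this section. We first show that, near the origin, the chain can forget everything except its class modulo $\mathcal N$.

**Lemma 1.** *There are $\delta,\epsilon_1>0$ such that $g^j(x)=\Phi^jx$ on $\mathbb B_\delta$ for all $j$, and*
$$\mathrm{ov}\big(P^{n_x}(x,\cdot),P^{n_x}(x',\cdot)\big)\ge\epsilon_1$$
*whenever $x,x'\in\mathbb B_\delta$ and $x-x'\in\mathcal N$.*

*Proof.* The first claim holds for small $\delta$ by Assumption 3. Write $\mathbf w=(w_0,\dots,w_{n_x-1})$. Choose $r>0$ so that $\|x_0\|,\|\mathbf w\|\le2r$ implies $\mathbf w\in\mathrm{int}\,\mathbf W^{n_x}$ and $x_{n_x}=\Phi^{n_x}x_0+G\mathbf w$.

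Choose a linear map $T$ with $GT=\Phi^{n_x}$ on $\mathcal N$. For small $\delta$ we have $\|T(x-x')\|\le r$. For $\|\mathbf w\|\le r$, the pairs $(x,\mathbf w)$ and $(x',\mathbf w+T(x-x'))$ then lead to the same state. The density of $\mathbf w$ is bounded below on the ball of radius $2r$, so the two laws share a component of fixed positive mass. ∎

Fix this $\delta$. By ISS and compactness there are $m\ge1$ and $\epsilon_0>0$ such that, for all $x_0\in\mathbf X$,
$$\|w_0\|,\dots,\|w_{m-1}\|\le\epsilon_0\ \Longrightarrow\ x_m\in\mathbb B_\delta.\tag{2}$$

**Proposition 1.** *If $d=0$, there is a unique invariant probability measure $\pi$, and $P^k(x,\cdot)\to\pi$ geometrically in total variation, uniformly in $x$. For every $x_0$ and every $\pi$-integrable $h$, $\mu_n(h)\to\pi(h)$ almost surely.*

*Proof.* By (2) and Lemma 1, the measures $P^{m+n_x}(x,\cdot)$ have uniformly positive pairwise overlap. Thus $P^{m+n_x}$ is a strict contraction in total variation, which gives the first claim. By the ergodic theorem, $\phi(x)=\mathbb P_x\{\mu_n(h)\to\pi(h)\}$ equals 1 $\pi$-almost everywhere. Hence $\phi=P^k\phi\to1$ everywhere. ∎

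Now let $d=1$. Then $\mathcal N=\ker\eta^\top$, where $\eta^\top\Phi=\lambda\eta^\top$ and $0<|\lambda|<1$. Following Koenigs' linearization, we extend the uncontrollable coordinate to all of $\mathbf X$ by
$$\zeta(x)=\lambda^{-m}\eta^\top g^m(x).$$
This function is Lipschitz and equals $\eta^\top x$ on $\mathbb B_\delta$. By (2) it satisfies $\zeta(g(x))=\lambda\zeta(x)$.

For $\mathbf w\in\mathbf W^k$ put $\psi(x,\mathbf w)=\lambda^{-k}\zeta(x_k)$, where $x_k$ is the state reached from $x$ under $\mathbf w$. Then $\psi(x,0)=\zeta(x)$, and appending zeros to $\mathbf w$ leaves $\psi$ unchanged. Define
$$\mathbf X_\pm=\Big\{x:\ \sup_{k}\ \sup_{\mathbf w\in\mathbf W^k}\pm\psi(x,\mathbf w)=\infty\Big\}.$$
From any point of $\mathbf X_+$ the attainable values of $\psi$ cover a half-line, and any two such half-lines intersect. The next lemma turns this observation into a coupling.

**Lemma 2.** *Let $d=1$, and let $\bar x,\bar x'$ both lie in $\mathbf X_+$ or both in $\mathbf X_-$. There are relatively open neighbourhoods $O,O'$ of $\bar x,\bar x'$, an integer $l$ and $\epsilon>0$ such that*
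$$\mathrm{ov}\big(P^l(x,\cdot),P^l(x',\cdot)\big)\ge\epsilon\qquad\text{for all }x\in O,\ x'\in O'.$$

*Proof.* Changing the sign of $\eta$ if necessary, consider $\mathbf X_+$. Fix $b>\max|\zeta|$, and choose sequences with $\psi(\bar x,\mathbf w)>b+1$ and $\psi(\bar x',\mathbf w')>b+1$. Shrink them slightly and append zeros, so that they have the same length $k$, lie in $\mathrm{int}\,\mathbf W^k$, and end in $m$ zeros. Both are non-zero.

Consider the tube
$$\mathcal T=\{t\mathbf w+\mathbf e:\ 0\le t\le1,\ \mathbf e\perp\mathbf w,\ \|\mathbf e\|\le r\}.$$
For small $r\le\epsilon_0$, convexity makes $\mathcal T$ a compact subset of $\mathrm{int}\,\mathbf W^k$. By (2), each sequence in $\mathcal T$ leads to $x_k\in\mathbb B_\delta$. If $r$ and $O$ are small enough, then for all $x\in O$ and all such $\mathbf e$,
$$\psi(x,\mathbf e)<b,\qquad\psi(x,\mathbf w+\mathbf e)>b+1.$$

The range of $t\mapsto\psi(x,t\mathbf w+\mathbf e)$ therefore contains $[b,b+1]$. This map has a Lipschitz constant $C$ independent of $x$ and $\mathbf e$. So the preimage of a Borel set $\mathcal A\subseteq[b,b+1]$ has length at least $|\mathcal A|/C$. Integrating over $\mathbf e$ and using Assumption 1, we find $\epsilon_2>0$ with
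$$\mathbb P_x\{x_k\in\mathbb B_\delta,\ \lambda^{-k}\eta^\top x_k\in\mathcal A\}\ge\epsilon_2|\mathcal A|,\qquad x\in O.$$
After decreasing $\epsilon_2$, the same bound holds on a neighbourhood $O'$ of $\bar x'$.

Conditioning on the value of $\eta^\top x_k$, we can thus couple $x_k$ and $x_k'$ so that, with probability at least $\epsilon_2$, both lie in $\mathbb B_\delta$ and their difference lies in $\mathcal N$. Lemma 1 gives the claim with $l=k+n_x$ and $\epsilon=\epsilon_1\epsilon_2$. ∎

**Theorem 4.** *Let Assumptions 1–3 hold with $d\le1$. Then (1) has at most three ergodic invariant probability measures. For every $x_0\in\mathbf X$, almost surely $\mu_n$ converges weakly to one of them. In particular, for every continuous $h$, the average $\frac1n\sum_{k<n}h(x_k)$ converges almost surely, and its expectation converges.*

*Proof.* By Proposition 1 we may take $d=1$. Every invariant probability measure gives positive mass to $\mathbb B_\delta$, by (2). If two ergodic measures are carried by $\{\zeta=0\}$, both give positive mass to $\mathbb B_\delta\cap\mathcal N$. By invariance and Lemma 1 they overlap, so they are equal.

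Now let $\pi$ be ergodic with $\pi(|\zeta|)>0$. Choose $x_\pi\in\mathrm{supp}\,\pi$ from which $\mu_n\to\pi$ almost surely. Along some disturbance sequence $\zeta(x_k)$ does not tend to zero, so $\lambda^{-k}\zeta(x_k)$ is unbounded. Hence $x_\pi\in\mathbf X_+\cup\mathbf X_-$. If $x_\pi$ and $x_{\pi'}$ belong to the same one of these sets, then $\pi$ and $\pi'$ overlap by Lemma 2, and are equal. There are thus at most two such measures, and at most three ergodic measures in all.

For such a $\pi$, let $\phi(x)=\mathbb P_x\{\mu_n\to\pi\}$ and apply Lemma 2 with $\bar x=\bar x'=x_\pi$. Since $\pi(O')>0$, some $x'\in O'$ has $\phi(x')=1$. Then $\phi=1$ almost everywhere for $P^l(x',\cdot)$, so $\phi=P^l\phi\ge\epsilon$ on $O$.

By Theorem 1(iii), almost surely either $\mu_n\to\pi$ or the chain visits $O$ only finitely often. In the second case every limit point of $\mu_n$ vanishes on the open set $O$. As $\pi(O)>0$, the measure $\pi$ has weight zero in the ergodic decomposition of each limit point. If this case occurs for every $\pi$ with $\pi(|\zeta|)>0$, then all limit points equal the one remaining ergodic measure. Thus $\mu_n$ converges in all cases. Expectations converge by bounded convergence. ∎

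**Remark 1.** Continuity of $h$ is needed when $d=1$. For the linear system $y_{k+1}=w_k$, $z_{k+1}=z_k/2$ with $z_0\neq0$, the values $z_k$ are distinct. A bounded measurable function of $z_k$ can therefore produce any bounded sequence.

## V. Implications for the average performance of stochastic MPC

We now show that Theorem 4 cannot be improved, even for one of the controllers analysed in [4], [5].

### A. A family of striped stochastic MPC laws

We use the controller of [2] as formulated in [5, Sec. IV-B]. The plant is $x_{k+1}=Ax_k+Bu_k+Dw_k$. The constraint is $(x_k,u_k)\in\mathbf Z$, a compact polytope with the origin in its interior. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

Let $P_x$ and $K$ be the Riccati solution and gain. Predicted inputs are
$$u_{i|k}=Kx_{i|k}+c_{i|k}+\sum_{j=1}^{\min\{i,N-1\}}L_jw_{i-j|k},$$
with $c_{i|k}=0$ for $i\ge N$. (For $i<N$ the upper limit is printed as $i-1$ in [4], [5]. We include $w_{0|k}$, in keeping with the description of the gain design in [5].) The gains $L_j$ are chosen offline to minimize constraint tightening. Minimizing the expected cost is equivalent [2, Thm. 4.2] to minimizing
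$$\sum_{i=0}^{N-1}c_{i|k}^\top(R+B^\top P_xB)c_{i|k},$$
subject to $(x_{i|k},u_{i|k})\in\mathbf Z$ for all $i\ge0$ and all disturbances.

Our plants have state $x=(y,\xi)$, input $u=(\bar u,v)$ and dynamics
$$y_{k+1}=w_k,\qquad\xi_{k+1}=\xi_k+E\bar u_k.$$
Here $E$ has full row rank and $w_k$ is uniform on $\mathbf W=[-3,3]^{n_w}$. The inputs $v$ are penalized slack variables. With $\Pi=\frac12(EE^\top)^{-1}$ and weights $\rho_i>0$, the stage cost is the positive definite form
$$\ell=\|y\|^2+\tfrac12\xi^\top\Pi\xi+\bar u^\top(I-E^\top\Pi E)\bar u+\sum_i\rho_iv_i^2.$$

Put $p=\bar u+E^\top\Pi\xi$, so that $\xi_{k+1}=\xi_k/2+Ep_k$. With $P_x=\mathrm{diag}(I,\Pi)$, expansion gives
$$\ell(x,u)+(Ax+Bu)^\top P_x(Ax+Bu)-x^\top P_xx=\|p\|^2+\sum_i\rho_iv_i^2.$$
Thus $P_x$ is the Riccati solution, $u-Kx=(p,v)$, and $A+BK=\mathrm{diag}(0,I/2)$.

The constraints are
$$y\in\mathbf W,\qquad\xi\in\Xi,\qquad(\xi,p,v-Ly)\in\mathbf Y,$$
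together with a bound on $u$ that is large enough to be inactive. The polytope $\Xi$ and the polyhedron $\mathbf Y$ have the origin in their interiors and satisfy
$$(\xi,0,0)\in\mathbf Y\quad\text{for all }\xi\in\Xi.\tag{3}$$
We take $L_1w=(0,Lw)$ and $L_j=0$ for $j\ge2$.

**Lemma 3.** *For every $N\ge2$ the feasible set is $\mathbf X=\mathbf W\times\Xi$, and the MPC input is given by*
$$\min_{p,v}\ \|p\|^2+\sum_i\rho_iv_i^2\quad\text{subject to}\quad(\xi,p,v-Ly)\in\mathbf Y,\quad\xi/2+Ep\in\Xi.\tag{4}$$
*The closed loop satisfies Assumptions 1–3 with $d=\dim\xi$.*

*Proof.* The constraints in (4) are necessary. For $i\ge1$ we have $y_{i|k}=w_{i-1|k}$, so the disturbance cancels from the predicted $v-Ly$. By (3) and $\Xi/2\subseteq\Xi$, any feasible point of (4) extends to a feasible prediction with $c_{i|k}=0$ for $i\ge1$. This extension adds no cost, so the MPC problem reduces to (4).

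Problem (4) has the feasible point $(0,Ly)$. Its minimizer is continuous and piecewise affine on the convex set $\mathbf X$ [21], hence Lipschitz, and it vanishes near the origin. Comparison with $(0,Ly)$ gives $\|Ep\|\le C\|y\|$. Therefore $V(x)=\|\xi\|+2C\|y\|$ satisfies
$$V(x_{k+1})\le\tfrac12V(x_k)+2C\|w_k\|,$$
which implies ISS. Finally $\Phi=\mathrm{diag}(0,I/2)$ and $\mathcal N=\{\xi=0\}$. ∎

**Remark 2.** These gains make every tightening zero, except that of $y\in\mathbf W$, which no gain can affect. They are therefore optimal for the offline design. The same proof shows that (4) is also the nominal constrained LQ law, which predicts with $w=0$, so the examples apply to that law too.

After the first step, $\xi_k$ is a Markov chain driven by the i.i.d. sequence $y_k$. Discarding one step changes no limit, so we take $y_0$ to be uniform in the proofs.

### B. One uncontrollable mode: three stationary regimes

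All our examples are built from one scalar problem. For $a\ge1$, consider
$$\min_{p,v}\ p^2+\frac{a^2}{6a-1}v^2\quad\text{subject to}\quad|p/a-z|\le1-t+v.\tag{5}$$
The optimal slack is $v=(|p/a-z|+t-1)_+$. For $z\ge0$ the optimal $p$ lies in $[0,az]$, because moving towards this interval reduces both $|p|$ and $|p/a-z|$. Differentiation there gives $p=\min\{az,(z+t-1)_+/6\}$. By symmetry, $z/2+p$ equals
$$F_a(z,t)=\frac z2+\mathrm{sgn}(z)\min\Big\{a|z|,\ \frac{(|z|+t-1)_+}6\Big\}.$$

For $t\le3$ this map is odd in $z$ and sends $(0,1]$ into itself. For $z\in(0,1]$ the ratio $F_a(z,t)/z$ lies in $[\frac12,a+\frac12]$, and
$$\frac{F_a(z,t)}z=\begin{cases}\frac12,&t\le1-z,\\ a+\frac12,&t\ge1+(6a-1)z.\end{cases}\tag{6}$$
The iterates of $F_a(z,3)=\min\{(a+\frac12)z,(2z+1)/3\}$ tend to 1. By continuity, the chain $z_{k+1}=F_a(z_k,t_k)$ with $t_k$ i.i.d. uniform on $[-3,3]$ therefore has the following property.

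**(R)** For each $b>0$ there are $j$ and $\epsilon>0$ such that $\mathbb P\{z_j\ge0.9\}\ge\epsilon$ whenever $z_0\in[b,1]$.

We abbreviate $F=F_{15/2}$.

**Lemma 4.** *There are $\alpha,\gamma\in(0,1)$ such that, for $t$ uniform on $[-3,3]$,*
$$\mathbb E\,F(z,t)^{-\alpha}\le\gamma z^{-\alpha}+C,\qquad z\in(0,1].\tag{7}$$
*The chain $z_{k+1}=F(z_k,t_k)$ on $(0,1]$ satisfies the hypotheses of Theorem 2 with $V(z)=z^{-\alpha}$.*

*Proof.* By (6), $\mathbb E(F(z,t)/z)^{-\alpha}\to\frac232^\alpha+\frac138^{-\alpha}$ as $z\to0$. This limit equals 1 at $\alpha=0$ and has negative derivative there, so it is below 1 for small $\alpha>0$. Together with $F\ge z/2$, this proves (7).

For $z\in[0.9,1]$ and $t\in[1-z,3]$ we have $F(z,t)=\frac23z+\frac{t-1}6$. So the law of $F(z,t)$ dominates Lebesgue measure on $[0.5,0.9]$. Property (R) then gives the required bound on every sublevel set. ∎

Let $\nu$ be the invariant probability measure of this chain, and let $\check\nu$ be its reflection onto $[-1,0)$.

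**Corollary 1.** *There is a two-state striped MPC closed loop with $d=1$ and exactly three ergodic invariant measures.*

*Proof.* Take $\xi=z$, $\Xi=[-1,1]$ and $E=L=1$. Use the constraint and weight of (5) with $a=15/2$ and $t=y$. Condition (3) holds, and $z_{k+1}=F(z_k,y_k)$ preserves the sign of $z$. Under any invariant measure $y$ is uniform and independent of $z$. The ergodic laws of $z$ are $\nu$, $\check\nu$ and $\delta_0$. ∎

### C. Two uncontrollable modes: an arcsine law

The sign of $z$ stores one bit indefinitely. We add a second mode $s$ that acts as a null recurrent clock and occasionally overwrites this bit.

Let $\xi=(s,z)$, $\Xi=[-1,1]^2$, $n_w=2$, $Ep=(p_1,p_2+p_3)$ and $Ly=(y_1,y_1,y_2,y_1)$. Define $\mathbf Y$ by
$$\begin{aligned}|\tfrac27p_1-s|&\le1-y_1+v_1,&\qquad|\tfrac12p_3+v_3-y_2|&\le6(1-s),\\|\tfrac2{15}p_2-z|&\le1-y_1+v_2,&z+y_1-v_4&\le3,\end{aligned}\tag{8}$$
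and take $(\rho_1,\dots,\rho_4)=(\frac{49}{80},\frac{225}{176},4,\Gamma)$ with $\Gamma>0$. Condition (3) holds.

Without its last constraint, (4) splits into four problems. Two are instances of (5). The others give $v_4=(z+y_1-3)_+$ and $p_3=\omega$, where
$$\omega=\mathrm{sgn}(y_2)\big(|y_2|-6(1-s)\big)_+.$$
The bound on the next value of $s$ then holds automatically. The least cost, as a function of the next value of $z$, is convex with a unique minimizer. Imposing the bound on $z$ therefore projects this minimizer onto $[-1,1]$. The closed loop is
$$s_{k+1}=F_{7/2}(s_k,y_{1,k}),\qquad z_{k+1}=\mathrm{sat}\big(F(z_k,y_{1,k})+\omega_k\big).\tag{9}$$

If $s_k\le\frac12$, then $\omega_k=0$. We call $k$ a *reset* if $|\omega_k|\ge2$, in which case $z_{k+1}=\mathrm{sgn}(y_{2,k})$. Let $\tau$ be the first reset, and let $\mathcal F_k$ be generated by $y_0,\dots,y_{k-1}$.

Put $M_k=-\log s_k$. Let $\chi_k=2$ if $y_{1,k}>1$, and $\chi_k=-1$ otherwise. The $\chi_k$ are i.i.d. with mean 0 and variance 2.

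**Lemma 5.** *Let $s_0>0$. Then:*

*(i) $\sum_{k<n}\mathbb Es_k=O(\sqrt n)$;*

*(ii) $\tau<\infty$ almost surely, and $\mathbb E\sum_{k\le\tau}s_k$ is bounded independently of the initial state.*

*Proof.* (i) We have $M_{k+1}-M_k=-\varphi((y_{1,k}-1)/s_k)$, where
$$\varphi(t)=\log\big(\tfrac12+\min\{\tfrac72,\tfrac16(1+t)_+\}\big).$$
Adding the zero-mean variable $\chi_k$, we find that the drift of $M$ at $s$ is
$$b(s)=\frac s6\Big[\int_0^{2/s}(2-\varphi)\,dt-\int_{-1}^0(1+\varphi)\,dt\Big].$$
Here $-1\le\varphi\le2$, with $\varphi\le0$ for $t\le2$ and $\varphi=2$ for $t\ge20$. The first integral thus lies in $[4,60]$ and the second in $[0,1]$, so
$$s/2\le b(s)\le10s.$$
Since $|M_{k+1}-M_k|\le2$ and $M_ks_k\le1$, it follows that $\mathbb EM_n^2\le M_0^2+24n$. Hence $\sum_{k<n}\mathbb Es_k\le2\mathbb EM_n=O(\sqrt n)$.

(ii) For $s_k\le0.01$, (6) gives $\mathbb E[s_{k+1}|\mathcal F_k]\ge(0.5+3.5\cdot0.3)s_k\ge\frac32s_k$. Thus in all cases
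$$\tfrac12s_k\le\mathbb E[s_{k+1}|\mathcal F_k]-s_k+2\cdot\mathbf 1_{\{s_k>0.01\}}.$$
Sum up to $\min\{\tau,n\}$ and let $n\to\infty$ to obtain
$$\mathbb E\sum_{k\le\tau}s_k\le2+4\,\mathbb E\#\{k\le\tau:s_k>0.01\}.$$
A reset occurs when $s_k\ge0.9$ and $|y_{2,k}|\ge2.6$. By (R), each visit to $\{s>0.01\}$ is followed by a reset within a fixed number of steps with probability bounded below. The number of these visits up to time $\tau$ therefore has a uniform geometric tail, which proves the bound.

On $\{\tau=\infty\}$ we now have $\sum s_k<\infty$ almost surely. The martingale $M_n-M_0-\sum_{k<n}b(s_k)$ then tends to $+\infty$. By Theorem 3(ii) this event has probability zero. ∎

We also need to keep $z_k$ away from zero. Given $\mathcal F_k$ and $y_{1,k}$, the law of $\omega_k$ consists of an atom at zero and a density bounded by $1/6$ on $[-3,3]$. Since $\alpha<1$, (7) and (9) give, for $z_k\ne0$,
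$$\mathbb E\big[|z_{k+1}|^{-\alpha}\,\big|\,\mathcal F_k\big]\le\gamma|z_k|^{-\alpha}+C.\tag{10}$$

**Lemma 6.** *If $s_0>0$, then $\vartheta_n=\frac1n\#\{k<n:z_k>0\}$ converges in distribution to $\Theta$.*

*Proof.* By restarting the chain at time $\tau+1$, we may assume $z_0\ne0$. By (10), $\sigma_k=\mathrm{sgn}(z_k)\in\{-1,1\}$ for all $k$ almost surely. Write
$$\sigma_nM_n=\sigma_0M_0+S_n+\sum_{k<n}e_k,\tag{11}$$
where
$$S_n=-\sum_{k<n}\sigma_k\chi_k,\qquad e_k=\sigma_{k+1}M_{k+1}-\sigma_kM_k+\sigma_k\chi_k.$$
The martingale $S_n$ satisfies Theorem 3(iii). We show that the last sum in (11) is negligible.

If $s_k\le\frac12$, then $\sigma_{k+1}=\sigma_k$ and $|e_k|\le3$. By (6), $e_k$ then vanishes unless $1-s_k\le y_{1,k}\le1+20s_k$. If $s_k>\frac12$, then $M_k\le1$ and $M_{k+1}\le2$, so $|e_k|\le5$. In both cases
$$|e_k|\le5,\qquad\mathbb E\big[|e_k|\,\big|\,\mathcal F_k\big]\le20s_k.\tag{12}$$

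Let $U_n(s,z)=\mathbb E_{s,z}\sum_{k<n}e_k$. The symmetry $(z,y_2)\mapsto(-z,-y_2)$ of (9) shows that $U_n$ is odd in $z$. The time $\tau$ and the path of $s$ depend only on the sequences $y_{1,k}$ and $|y_{2,k}|$. Given these sequences, $z_{\tau+1}$ is a fair random sign. By the strong Markov property, the terms with $k>\tau$ therefore contribute zero to $U_n$. Hence
$$|U_n|\le20\,\mathbb E\sum_{k\le\tau}s_k\le C.$$
Expanding the square and using (12) and Lemma 5(i),
$$\mathbb E\Big(\sum_{k<n}e_k\Big)^2=\sum_{k<n}\mathbb E\big[e_k^2+2e_kU_{n-k-1}(s_{k+1},z_{k+1})\big]=O(\sqrt n).$$

Thus $(\sigma_nM_n-S_n)/\sqrt n\to0$ in probability. Since $M_n\ge0$ and $S_n/\sqrt n$ has a normal limit, $\mathbb P\{\sigma_n\ne\mathrm{sgn}\,S_n\}\to0$. So $\vartheta_n-\frac1n\#\{k<n:S_k>0\}\to0$ in $L^1$, and Theorem 3(iii) completes the proof. ∎

**Theorem 5.** *Consider the four-state striped MPC closed loop defined by (8), with any $N\ge2$. It satisfies Assumptions 1–3 with $d=2$. There are constants $0<J_-<J_+$ such that, from every feasible initial state with $s_0>0$, the average cost $\bar\ell_n=\frac1n\sum_{k<n}\ell(x_k,u_k)$ satisfies*
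$$\liminf_{n\to\infty}\bar\ell_n\overset{a.s.}=J_-,\qquad\limsup_{n\to\infty}\bar\ell_n\overset{a.s.}=J_+,$$
*and*
$$\lim_{n\to\infty}\mathbb P\{\bar\ell_n\le J_-+t(J_+-J_-)\}=\tfrac2\pi\arcsin\sqrt t,\qquad0\le t\le1.$$
*Moreover $J_+/J_-\to\infty$ as $\Gamma\to\infty$.*

*Proof.* Again we may assume $z_0\ne0$. Lemma 5(i) gives $\sum_j\mathbb E\mu_{2^j}(s)<\infty$. Also $\mu_n(s)\le2\mu_{2^j}(s)$ for $2^{j-1}\le n\le2^j$. Hence $\mu_n(s)\to0$ almost surely.

Let $V=|z|^{-\alpha/2}$. By (10), $V(z_k)$ is bounded in $L^2$ and
$$\mathbb E[V(z_{k+1})|\mathcal F_k]\le\sqrt\gamma\,V(z_k)+C.$$
Summing and applying Theorem 3(i) gives $\limsup\mu_n(V)<\infty$ almost surely.

Almost surely, then, every limit point of $\mu_n$ is invariant, is carried by $\{s=0\}$, and gives no mass to $\{z=0\}$. On $\{s=0\}$ the dynamics of $z$ are those of Corollary 1. Each limit point is therefore a mixture of the measures $\pi_+$ and $\pi_-$ under which $s=0$, $y$ is uniform, and $z$ is independent of $y$ with law $\nu$ or $\check\nu$ respectively. The weight of $\pi_+$ is the limit of $\vartheta_n$ along the same subsequence.

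Let $J_\pm$ be the mean of the closed-loop stage cost under $\pi_\pm$. This cost is continuous in $x$, so
$$\bar\ell_n-\vartheta_nJ_+-(1-\vartheta_n)J_-\to0\quad\text{almost surely}.\tag{13}$$
On $\{s=0\}$, the cost is $\Gamma(z+y_1-3)_+^2$ plus a function that is even in $z$ and independent of $\Gamma$. Thus $J_->0$ does not depend on $\Gamma$, and
$$J_+=J_-+\frac\Gamma{18}\int z^3\,\nu(dz).$$
The limit law follows from (13) and Lemma 6.

Finally, for $0<\epsilon<1$ the event $\{\limsup\vartheta_n\ge1-\epsilon\}$ is shift invariant. By Lemma 6 its probability is at least $\mathbb P\{\Theta\ge1-\epsilon\}>0$ from every state with $s>0$. The chain never leaves these states, so Theorem 1(iii) shows that the event has probability one. Thus $\limsup\vartheta_n=1$ almost surely, and likewise $\liminf\vartheta_n=0$. Now apply (13). ∎

**Remark 3.** The law of large numbers for the striped controller in [4, Thm. 7] is stated without the hypothesis later added in [5, Assumption 5]. Theorem 5 shows that some additional hypothesis is needed even for the limit to exist. To write our constraints in terms of $(x_{k+1},u_k)$, as in [4], append a bounded delay state $\bar y_{k+1}=y_k$. This leaves $d$ and the control law unchanged and shifts $J_\pm$ by a constant.

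### D. Three uncontrollable modes: oscillation of the expected cost

In Theorem 5 the clock is tuned to have zero drift at $s=0$, and $\mathbb E\bar\ell_n$ converges to $(J_-+J_+)/2$. With three modes no critical tuning is needed, and the expectation can diverge.

Let $\xi=(z_1,z_2,z_3)$, with indices modulo 3. Take $E=I$, $n_w=3$ and $Ly=(y_1,y_2,y_3,y_1)$. For $\kappa>0$ define $\mathbf Y$ by
$$|\tfrac2{15}p_i-z_i|\le1-y_i+\kappa z_{i+1}+v_i\quad(i=1,2,3),\qquad z_1+y_1-v_4\le3.\tag{14}$$
The weights are $\rho_1=\rho_2=\rho_3=\frac{225}{176}$ and $\rho_4=1$, and
$$\Xi=\{\xi\in[-1,1]^3:\ |z_i|\le1+\kappa z_{i+1},\ i=1,2,3\}.$$
Condition (3) holds and $[0,1]^3\subset\Xi$. By (5), the closed loop on this cube is
$$z_{i,k+1}=F(z_{i,k},\ y_{i,k}-\kappa z_{i+1,k}).$$
Each mode is suppressed by its successor, as in the model of May and Leonard [13].

Let $h(\xi)$ be the closed-loop stage cost averaged over $y$. It is Lipschitz, and on the cube it equals $z_1^3/18$ plus a cyclically symmetric function. Let $J_i$ be its mean when $z_i$ has law $\nu$ and the other modes vanish. Then $J_1>J_2=J_3$.

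For $y$ uniform on $[-3,3]$, define
$$r(z,t)=\mathbb E\log\frac{F(z,y-t)}z,\qquad r_0(t)=-1+\tfrac23(2-t)_+.$$
For $t\ge-1$ we have $r_0(t)=-1+4\,\mathbb P\{y-t>1\}$. So for $z\in(0,1]$ and $t\ge0$, (6) gives
$$|r(z,t)-r_0(t)|\le30z,\qquad r(z,t)\le r_0(t-1).\tag{15}$$
By dominated convergence, every sufficiently large $\kappa$ satisfies
$$\int r_0(\kappa z-1)\,\nu(dz)\le-\tfrac23.\tag{16}$$
Fix such a $\kappa$ and put $q=-3\int r_0(\kappa z)\,\nu(dz)$. Then $q\in[2,3]$.

Write $M_i=-\log z_i$. We say that $\xi\in(0,1]^3$ is in *position* $(i,\Lambda)$ if $M_{i+1}=\Lambda$ and $M_i,M_{i+2}\le\sqrt\Lambda$.

**Lemma 7.** *Let $\xi_0$ be in position $(i,\Lambda)$ with $\Lambda$ sufficiently large, and let $T$ be the first time at which $M_{i+1}\le\sqrt\Lambda$. With probability $1-O(\Lambda^{-1/4})$,*
$$T=3\Lambda+O(\Lambda^{3/4}),\qquad\sum_{k<T}h(\xi_k)=J_iT+O(\Lambda^{3/4}),$$
*and $\xi_T$ is in position $(i+1,\Lambda')$ with $\Lambda'=q\Lambda+O(\Lambda^{3/4})$. The implied constants depend only on $\kappa$.*

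*Proof.* We treat $i=1$; the other cases are identical. Let $n=\lceil4\Lambda\rceil$. We first discard four exceptional events.

(a) Let $t_k$ be $y_{1,k}-\kappa z_{2,k}$ reduced modulo 6 into $[-3,3)$. Each $t_k$ is uniform given the past, so the $t_k$ are i.i.d. Set $\tilde z_0=z_{1,0}$ and $\tilde z_{k+1}=F(\tilde z_k,t_k)$. For $k<T$, the reduction changes the value with conditional probability at most $\kappa2^{-\sqrt\Lambda}$. Outside an event of probability at most $n\kappa2^{-\sqrt\Lambda}$, we thus have $z_{1,k}=\tilde z_k$ for $k\le\min\{T,n\}$.

(b) By (7), $\mathbb E\tilde z_k^{-\alpha}\le C$ for $k\ge k_0$, where $k_0=O(\sqrt\Lambda)$. By Markov's inequality, $\tilde z_k\ge2^{-\sqrt\Lambda}$ for all $k_0\le k\le n$, outside an event of probability $O(n2^{-\alpha\sqrt\Lambda})$.

(c) Let $\varphi$ be bounded and measurable, and let $\bar\varphi=\varphi-\nu(\varphi)$. Lemma 4 and the moment bound in (b) give
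$$|\mathbb E\,\bar\varphi(\tilde z_j)\bar\varphi(\tilde z_k)|\le C\gamma_1^{k-j},\qquad k\ge j\ge k_0.$$
Hence $\mathbb E(\sum_{j<k}\bar\varphi(\tilde z_j))^2=O(\Lambda)$ for $k\le n$. Apply Chebyshev's inequality at the $O(\Lambda^{1/4})$ multiples of $\lceil\Lambda^{3/4}\rceil$ up to $n$, and use boundedness between them. Outside an event of probability $O(\Lambda^{-1/4})$,
$$\sum_{j<k}\varphi(\tilde z_j)=k\nu(\varphi)+O(\Lambda^{3/4})\qquad\text{for all }k\le n.$$
We use this for the three functions $r_0(\kappa z-1)$, $r_0(\kappa z)$ and $h(z,0,0)$.

(d) For $l=2,3$, the martingale
$$M_{l,k}-M_{l,0}+\sum_{j<k}r(z_{l,j},\kappa z_{l+1,j})$$
has bounded increments. By Doob's inequality its modulus is at most $\Lambda^{3/4}$ for all $k\le n$, outside an event of probability $O(\Lambda^{-1/2})$.

Now exclude these events and let $k\le\min\{T,n\}$. The second bound in (15), together with (16), gives $M_{3,k}\ge\frac23k-O(\Lambda^{3/4})$. Hence $\sum_{j<k}z_{3,j}=O(\Lambda^{3/4})$. The definition of $T$ gives $\sum_{j<k}z_{2,j}=O(1)$. The function $r_0$ is Lipschitz with $r_0(0)=\frac13$, so the first bound in (15) yields
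$$M_{2,k}=\Lambda-\tfrac13k+O(\Lambda^{3/4}),\qquad M_{3,k}=\tfrac q3k+O(\Lambda^{3/4}).$$

Since $M_2\ge0$, we must have $T\le n$, and then $T=3\Lambda+O(\Lambda^{3/4})$. It follows that $\Lambda'=M_{3,T}=q\Lambda+O(\Lambda^{3/4})\ge\Lambda$. By (a), (b) and the definition of $T$, both $M_{1,T}$ and $M_{2,T}$ are at most $\sqrt\Lambda\le\sqrt{\Lambda'}$. The cost estimate follows from (c), the bounds on $\sum z_{2,j}$ and $\sum z_{3,j}$, and the Lipschitz continuity of $h$. ∎

**Theorem 6.** *For every sufficiently large $\kappa$ and every $N\ge2$, the six-state striped MPC closed loop defined by (14) satisfies Assumptions 1–3 with $d=3$. On a non-empty open set of initial states,*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\ell(x_k,u_k)<\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\ell(x_k,u_k).$$

*Proof.* Start in position $(1,\Lambda_0)$ with $\Lambda_0$ large, and put $\epsilon=\Lambda_0^{-1/4}$. Using the strong Markov property, apply Lemma 7 in successive phases $j=0,1,\dots$. As long as its conclusions hold,
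$$\Lambda_{j+1}=q\Lambda_j\big(1+O(\Lambda_j^{-1/4})\big)\ge\tfrac32\Lambda_j.$$
Both the failure probabilities and the relative errors therefore sum to $O(\epsilon)$. With probability $1-O(\epsilon)$, every phase $j$ has length $3\Lambda_0q^j(1+O(\epsilon))$, and the average of $h$ over it is $J_{j+1}+O(\epsilon)$. These estimates are uniform in $j$.

Consider the deterministic times $n_j=\lfloor3\Lambda_0(1+q+\dots+q^j)\rfloor$. Since $h$ is bounded,
$$\frac1{n_j}\sum_{k<n_j}\mathbb E\,h(\xi_k)=\frac{\sum_{l=0}^jq^lJ_{l+1}}{\sum_{l=0}^jq^l}+O(\epsilon).$$
Along $j\equiv0\pmod3$, the weight of $J_1$ tends to $q^2/(1+q+q^2)\ge\frac47$. Along $j\equiv2\pmod3$, it tends to $1/(1+q+q^2)\le\frac17$. The upper and lower limits thus differ by at least
$$\tfrac37(J_1-J_2)-O(\epsilon),$$
which is positive when $\Lambda_0$ exceeds some $\Lambda^*$.

It remains to restore the first step. A deterministic $y_0\in(-3,0)^3$ gives $\xi_1=\xi_0/2$. We may therefore take all initial states with such a $y_0$ for which $\xi_0/2$ satisfies $M_2>\Lambda^*$ and $1<M_1,M_3<\sqrt{M_2}$. This set is open and non-empty. ∎

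## VI. Conclusions

Invariance of the terminal mode and controllability from the disturbance can each be removed from the analysis of [4], but there is a sharp limit to removing both. Under Assumptions 1–3, one non-zero uncontrollable eigenvalue allows at most three stationary regimes and preserves almost sure convergence of time averages of continuous functions. With two, the average cost of striped stochastic MPC can oscillate forever. With three, so can its expectation.

The examples rely on exact invariant subspaces, and we do not claim that they are generic. They show that ISS, recursive feasibility and a disturbance density do not suffice for an average cost to exist. We leave open whether the expected average cost of MPC with polytopic constraints can already diverge when $d=2$.
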